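# Optimal Worst-Case Exponents for Grid-based Bounds in Constrained, Non-linear POMDPs

Claude

*Autonomous unpublished manuscript*

Grid-based approximation replaces a partially observable Markov decision process (POMDP) by a Markov decision process (MDP) on finitely many beliefs. Mohammadi, Skandari, and Shah proved that this can only enlarge the set of achievable reward vectors, which yields bounds for constrained problems with non-linear objectives. We determine how many beliefs are needed, in the worst case, to keep the enlargement below $\varepsilon$. We consider models with $d+1$ hidden states, $m$ bounded reward streams, a fixed horizon (at least two periods, possibly infinite), a fixed discount factor, and arbitrary finite action and observation sets. The grid may be tailored to the model. The standard estimate for regular grids uses order $\varepsilon^{-d}$ beliefs. We show that the optimal exponent for a single approximating MDP is $\min\{d,\,d(m+1)/4\}$, which is $3d/4$ for cost-effectiveness frontiers. We also study a tighter bound, obtained by intersecting all approximations on one grid, and show that its optimal exponent is $\min\{d,\,(2d+m-1)/4\}$. The upper and lower estimates match up to constants, except for a logarithmic gap at one value of $m$ for each bound. The results concern the size of the grid, not the time needed to find it.

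*Key words:* Constrained, non-linear partially observable Markov decision process; grid-based approximation; cost-effectiveness frontier; convex approximation; lower bounds

## 1. Introduction

Health policies are judged on several outcomes at once. In cost-effectiveness analysis, these are cost and quality-adjusted life expectancy (QALE). A willingness to pay (WTP) combines them into a net monetary benefit (NMB). Since the WTP is rarely agreed in advance, an analyst needs a model that is accurate along the whole cost-effectiveness frontier.

When the patient's state is hidden, the natural model is a POMDP, and it is commonly solved on a grid. Each posterior belief is written as a convex combination of grid points, and the coefficients are treated as transition probabilities. The result is a finite MDP, to which linear programming applies.

Let $\mathcal A$ be the set of reward vectors achievable in the POMDP, and let $\mathcal B$ be the corresponding set for the finite MDP. Theorem 1 of Mohammadi et al. (n.d.) states that $\mathcal A\subset\mathcal B$. Minimizing any objective over $\mathcal B$, under any constraints on the reward vector, therefore gives a lower bound on the true optimum. The theorem does not say how far $\mathcal B$ extends beyond $\mathcal A$, or how large a grid an accurate bound requires.

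We answer these questions in the worst case over models with bounded rewards and fixed numbers of hidden states and reward streams, for a fixed horizon and discount factor. The number of reward streams turns out to be decisive. With two streams, a tailored grid improves the standard exponent by a quarter. With three or more, no choice of grid and weights for a single MDP improves it. A tighter bound on one grid continues to improve the exponent as long as there are at most twice as many streams as belief dimensions.

## 2. Literature Review

Lovejoy (1991) showed that linear interpolation gives an optimistic bound for POMDPs with a scalar reward. Poupart et al. (2015) extended the bound to linear constraints, and Mohammadi et al. (n.d.) to non-linear objectives and arbitrary feasibility sets. Hauskrecht (2000) surveys interpolation schemes, including the choice of the best weights for a scalar reward by linear programming. Our tighter bound applies that choice to every scalarization of the reward vector. Zhou and Hansen (2001) use grids of variable resolution, and Yu and Bertsekas (2004) prove convergence of discounted approximations as the mesh vanishes.

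The general error estimates known to us are of first order in the mesh size. Examples are Even-Dar et al. (2005) for belief grids and Pineau et al. (2006) for point-based methods. On a $d$-dimensional belief simplex, such estimates call for order $\varepsilon^{-d}$ points. Saldi (2019) gives convergence rates for quantized constrained MDPs under Lipschitz conditions. Roijers et al. (2015) reuse point-based computations across the scalarizations of a multi-objective POMDP. We are not aware of earlier matching bounds on the size of one grid that serves all scalarizations.

Our upper bounds draw on convex geometry. Dudley (1974) and Bronshteyn and Ivanov (1975) showed that a convex body of unit diameter in $\mathbb R^m$ has $\varepsilon$-approximations with $O(\varepsilon^{-(m-1)/2})$ facets or vertices, respectively. Arya et al. (2019) used the reciprocal relation between the volumes of polar bodies to show that a convex body has few essentially different caps of small volume. We use their idea in Lemma 1. Hitting caps with random points is also an established technique; see Naszódi (2017).

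Our lower bounds draw on Whitney's (1935) example of a differentiable function with many critical values, a phenomenon quantified by Yomdin (1983). Lemma 2 is a discrete construction of this type. We also use potential-based reward shaping (Ng et al. 1999).

## 3. Contributions

First, we complement the inclusion $\mathcal A\subset\mathcal B$ with a reverse inclusion of optimal worst-case exponent. For two reward streams, order $\varepsilon^{-3d/4}$ tailored beliefs suffice. The approximation is an ordinary grid-based MDP, so algorithms that generate its frontier apply unchanged. The lower bound holds even if the interpolation weights may depend on the period, the previous grid point, the action, and the observation.

Second, we place a set $\mathcal C$ between $\mathcal A$ and $\mathcal B$ and determine its optimal worst-case exponent. Taking the union of separate grids for each scalarization would use order $\varepsilon^{-d/2-(m-1)/2}$ beliefs. We show that the second term of this exponent can be halved. The reason is that $K$ convex Lipschitz functions can share a set of nodes only about $\sqrt K$ times as large as one function needs in the worst case.

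The case $m=1$ is close to classical convex approximation and is included for completeness. Our contribution is the case $m\ge2$.

## 4. Model Formulation

We fix integers $d,m\ge1$, a horizon $2\le T\le\infty$, and a discount factor $0<\gamma\le1$, with $\gamma<1$ if $T=\infty$. Let $H=\sum_{0\le t<T}\gamma^t$, and let $|\cdot|$ denote the Euclidean norm. Positive constants $C$ and $\kappa$ depend only on $d,m,T,\gamma$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants. A *model* has the following components.

- **States and Beliefs:** The hidden states are $0,\dots,d$. A belief lists the probabilities of states $1,\dots,d$, so the belief space is $B=\{b\in\mathbb R^d: b\ge0,\ \sum_i b_i\le1\}$. The initial belief is $b^0$.
- **Actions and Observations:** Both sets are finite, with no bound on their sizes.
- **Transitions:** Action $a$ in state $s$ leads to state $s'$ and observation $o$ with probability $P_t(s',o|s,a)$. These probabilities sum to at most one. Any missing mass represents observed absorption, such as death. At belief $b$, we write $P_t(o|b,a)$ for the probability of $o$ and $\tau_t(b,a,o)$ for the posterior.
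- **Rewards:** The vector $r_t(s,a)\in\mathbb R^m$ has norm at most one. Its expectation $r_t(b,a)$ is affine in $b$. Bounded terminal rewards can be included in the preceding period, after rescaling.

If $T=\infty$, the data do not depend on $t$. The set $\mathcal A$ consists of the vectors $\mathbb E\sum_{t<T}\gamma^t r_t(s_t,a_t)$ over all history-dependent, random policies.

### 4.1. Grid-based Approximations

A *grid* is a finite set $G\subset B$ containing $b^0$ and the vertices of $B$. A *weighting* $\theta$ assigns to each $(t,g,a,o)$, with $g\in G$ and $P_t(o|g,a)>0$, a distribution $\theta_{tgao}$ on $G$ such that

$$\sum_{g'\in G}\theta_{tgao}(g')\,g'=\tau_t(g,a,o).$$

If $T=\infty$, the weighting does not depend on $t$. An *interpolation rule* is a weighting that depends only on the posterior, as Freudenthal interpolation does.

The approximating MDP has states $G$, initial state $b^0$, rewards $r_t(g,a)$, and transition probabilities $\sum_oP_t(o|g,a)\theta_{tgao}(g')$. We denote its set of achievable reward vectors by $\mathcal B(G,\theta)$.

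### 4.2. A Tighter Bound

Every weighting gives a valid bound, so we may impose all of them at once. Define

$$\mathcal C(G)=\bigcap_\theta\mathcal B(G,\theta).$$

This set has a dynamic programming description. For a function $f$ on $G$, let $I_Gf(b)$ be the minimum of $\sum_g\theta(g)f(g)$ over distributions $\theta$ on $G$ with mean $b$. For $\omega\in\mathbb R^m$ and $g\in G$, define

$$W_t^\omega(g)=\max_a\Big\{\omega\cdot r_t(g,a)+\gamma\sum_oP_t(o|g,a)\,I_GW^\omega_{t+1}\big(\tau_t(g,a,o)\big)\Big\}.\tag{1}$$

Here $W^\omega_T=0$ if $T<\infty$. If $T=\infty$, we take the unique stationary solution.

**PROPOSITION 1.** *For every grid $G$ and weighting $\theta$, we have $\mathcal A\subset\mathcal C(G)\subset\mathcal B(G,\theta)$. Moreover,*

$$\mathcal C(G)=\{z\in\mathbb R^m:\ \omega\cdot z\le W_0^\omega(b^0)\ \text{for all }\omega\}.$$

Thus $\mathcal C(G)$ keeps one grid but lets each scalarization use its own weights.

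## 5. Solution to the Grid Size Problem

For a compact set $Z\supset\mathcal A$, let

$$\operatorname{err}(Z)=\max_{z\in Z}\operatorname{dist}(z,\mathcal A).$$

Let $N_{\mathcal B}(\varepsilon)$ be the least $N$ such that every model has a grid of at most $N$ points and a weighting with $\operatorname{err}(\mathcal B(G,\theta))\le\varepsilon$. Define $N_{\mathcal C}(\varepsilon)$ in the same way, using $\operatorname{err}(\mathcal C(G))\le\varepsilon$.

**THEOREM 1.** *Fix $d,m,T,\gamma$ as in Section 4. For all sufficiently small $\varepsilon>0$, we have the following.*

*(a) For a single approximating MDP,*

$$N_{\mathcal B}(\varepsilon)\asymp\begin{cases}\varepsilon^{-d/2},&m=1,\\ \varepsilon^{-3d/4},&m=2,\\ \varepsilon^{-d},&m\ge4.\end{cases}$$

*The upper bounds are attained by interpolation rules.*

*(b) For the tighter bound,*

$$N_{\mathcal C}(\varepsilon)\asymp\begin{cases}\varepsilon^{-(2d+m-1)/4},&m\le2d,\\ \varepsilon^{-d},&m\ge2d+2.\end{cases}$$

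*(c) The remaining quantities, $N_{\mathcal B}(\varepsilon)$ for $m=3$ and $N_{\mathcal C}(\varepsilon)$ for $m=2d+1$, lie between $\kappa\,(\varepsilon\log(1/\varepsilon))^{-d}$ and $C\varepsilon^{-d}$.*

When $d\ge2$ and $2\le m\le2d$, the exponent for $\mathcal C$ is strictly smaller than the best exponent for a single MDP. Table 1 lists the exponents for three hidden states, the number in the hearing loss model of Mohammadi et al. (n.d.).

**Table 1: Exponent of $1/\varepsilon$ in the worst-case grid size for $d=2$.**

| Reward streams $m$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Standard regular-grid estimate | 2 | 2 | 2 | 2 | 2 | 2 |
| Best single MDP | 1 | 3/2 | 2† | 2 | 2 | 2 |
| Tighter bound $\mathcal C$ | 1 | 5/4 | 3/2 | 7/4 | 2† | 2 |

*Note.* At the entries marked †, the upper and lower bounds differ by a power of $\log(1/\varepsilon)$.

We next translate the theorem into bounds on optimal values. For an objective $\varphi$ and a feasibility set $\chi\subset\mathbb R^m$, let $v_Z(\chi)=\inf\{\varphi(z):z\in Z\cap\chi\}$, with $\inf\emptyset=+\infty$. Let $\chi_\varepsilon$ be the set of points within distance $\varepsilon$ of $\chi$.

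**COROLLARY 1.** *In the setting of Theorem 1, we have the following.*

*(a) Let $Z$ be $\mathcal B(G,\theta)$ or $\mathcal C(G)$, with $\operatorname{err}(Z)\le\varepsilon$. For every $\chi$ and every $\varphi$ that is $L_\varphi$-Lipschitz on $\chi_\varepsilon$,*

$$v_{\mathcal A}(\chi_\varepsilon)-L_\varphi\varepsilon\le v_Z(\chi)\le v_{\mathcal A}(\chi).$$

*(b) Let $m=2$, with the streams interpreted as QALE and negative cost. Suppose the optimal NMB must be bounded to within $\varepsilon$ simultaneously for all WTP values in $[0,3d+1]$. The worst-case number of grid points needed is of order $\varepsilon^{-3d/4}$ for a single MDP, and of order $\varepsilon^{-(2d+1)/4}$ for $\mathcal C$.*

For $Z=\mathcal B(G,\theta)$, the right inequality in part (a) is the bound of Mohammadi et al. (n.d.). The left inequality controls its accuracy, and one grid serves all objectives and feasibility sets. It covers the incremental cost-effectiveness ratio when $\chi_\varepsilon$ is bounded and the QALE gain stays away from zero on it.

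## 6. Solution Methodology

This section states the results behind Theorem 1. All proofs are in Appendix B.

### 6.1. Upper Bounds

By Dudley's theorem, it is enough to control order $\varepsilon^{-(m-1)/2}$ scalarizations. Each has convex, Lipschitz value functions. We therefore need to interpolate many convex functions on one grid.

**LEMMA 1.** *Let $f_1,\dots,f_K$ be convex, 1-Lipschitz functions on $B$, and let $0<\eta\le1$.*

*(a) There is a grid with at most $C\sqrt K\,\eta^{-d/2}$ points such that $I_Gf_j\le f_j+\eta$ on $B$ for all $j$.*

*(b) There is a grid with at most $C(K/\eta)^{d/2}$ points and, for each $b\in B$, one distribution $\theta^b$ on it with mean $b$, such that $\sum_g\theta^b(g)f_j(g)\le f_j(b)+\eta$ for all $j$.*

Sharing the nodes costs a factor $K^{1/2}$, while sharing the weights as well costs $K^{d/2}$. These two factors produce the two exponents.

**PROPOSITION 2.** *For every model and $0<\varepsilon\le1$, we have the following.*

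*(a) Some grid with at most $C\varepsilon^{-\min\{d,\,d(m+1)/4\}}$ points and some interpolation rule satisfy $\operatorname{err}(\mathcal B(G,\theta))\le\varepsilon$.*

*(b) Some grid with at most $C\varepsilon^{-\min\{d,\,(2d+m-1)/4\}}$ points satisfies $\operatorname{err}(\mathcal C(G))\le\varepsilon$.*

### 6.2. Lower Bounds

An interpolation error matters only at beliefs that nearly optimal policies can reach. Our hard models have value functions whose kinks move with the scalarization, while it remains optimal to visit those kinks. In our construction, this works when the displacement of the kinks is controlled by the *square* of the distance between scalarizations. The next lemma arranges the scalarizations accordingly.

**LEMMA 2.** *Let $k,w\ge1$ be integers, and let $n\ge2$ be a power of two. Define*

$$L_0(n)=\begin{cases}n^{w/k},&k<2w,\\ \sqrt n\,\log_2n,&k=2w,\\ \sqrt n,&k>2w.\end{cases}$$

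*There is a constant $C_1\ge1$, depending only on $k$ and $w$, and a map $\Lambda:\{0,\dots,n-1\}^w\to[0,C_1L_0(n)]^k$ such that*

$$|\Lambda(i)-\Lambda(j)|^2\ge\|i-j\|_\infty\quad\text{for all }i,j.\tag{2}$$

Write $h_Z(\omega)=\max_{z\in Z}\omega\cdot z$, and define

$$\operatorname{err}^+(Z)=\max_{\lambda\in[0,3d+1]^{m-1}}\big\{h_Z(\lambda,1)-h_{\mathcal A}(\lambda,1)\big\}.$$

This quantity involves only non-negative scalarizations, and $\operatorname{err}^+(Z)\le C\operatorname{err}(Z)$.

**PROPOSITION 3.** *Let $k=m-1$, $w\in\{1,d\}$, $n\ge1$ an integer, and $L\ge\sqrt n$. If $k=0$, let $n=1$ and $w=d$. Suppose $\Lambda:\{0,\dots,n-1\}^w\to[0,L]^k$ satisfies Eq. 2. Then there is a time-homogeneous model with no absorption in which every grid $G$ of at most $(\sqrt n\,L)^d$ points satisfies the following.*

*(a) $\operatorname{err}^+(\mathcal B(G,\theta))\ge\kappa L^{-2}$ for every weighting $\theta$.*

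*(b) If $w=d$, then $\operatorname{err}^+(\mathcal C(G))\ge\kappa L^{-2}$.*

When $w=d$, one scalarization tests all $d$ coordinates of a posterior, so changing the weights cannot help. When $w=1$, different scalarizations test different coordinates. This needs fewer scalarizations, and it suffices against a single MDP, which must use the same weights for all of them.

## 7. Discussion and Conclusion

Grid-based bounds are valid for any number of reward streams, but their worst-case accuracy depends on that number. For a single approximating MDP, the two streams of cost-effectiveness analysis are the last case in which tailoring the grid improves the exponent. Adding a third stream, such as the use of a scarce resource, removes the improvement. Reoptimizing the weights for each scalarization preserves an improvement for up to $2d$ streams.

The analysis has several limitations. The hard models depend on $\varepsilon$, and their number of actions grows polynomially in $1/\varepsilon$. A particular clinical model may need far fewer beliefs. Our grids are built from optimal value functions, so the results bound the size of an accurate approximation and do not provide a faster algorithm for finding it. We have not optimized the dependence of the constants on the dimensions or the horizon. Finally, the logarithmic gap in Theorem 1(c) remains open.

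## References

Arya R, Arya S, da Fonseca GD, Mount DM (2019) Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

Bronshteyn EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16(5):852–853.

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10(3):227–236.

Even-Dar E, Kakade SM, Mansour Y (2005) Planning in POMDPs using multiplicity automata. *Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1388.

Hauskrecht M (2000) Value-function approximations for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 13:33–94.

John F (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant on His 60th Birthday*, 187–204 (Interscience).

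Lovejoy WS (1991) Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39(1):162–175.

Mohammadi N, Skandari MR, Shah A (n.d.) Efficient discovery of cost-effective policies in sequential, medical decision-making problems. Manuscript, Imperial College London.

Naszódi M (2017) Approximating a convex body by a polytope using the epsilon-net theorem. arXiv:1705.07754.

Ng AY, Harada D, Russell S (1999) Policy invariance under reward transformations: Theory and application to reward shaping. *International Conference on Machine Learning*, 278–287.

Pineau J, Gordon G, Thrun S (2006) Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research* 27:335–380.

Poupart P, Malhotra A, Pei P, Kim KE, Goh B, Bowling M (2015) Approximate linear programming for constrained partially observable Markov decision processes. *AAAI Conference on Artificial Intelligence*, volume 29.

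Roijers DM, Whiteson S, Oliehoek FA (2015) Point-based planning for multi-objective POMDPs. *International Joint Conference on Artificial Intelligence*.

Saldi N (2019) Finite-state approximations to discounted and average cost constrained Markov decision processes. *IEEE Transactions on Automatic Control*. arXiv:1807.02994.

Whitney H (1935) A function not constant on a connected set of critical points. *Duke Mathematical Journal* 1(4):514–517.

Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen* 264:495–515.

Yu H, Bertsekas DP (2004) Discretized approximations for POMDP with average cost. *Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4154.

Zhou R, Hansen EA (2001) An improved grid-based approximation algorithm for POMDPs. *International Joint Conference on Artificial Intelligence*.

## Appendix A. Table of Notations

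**Table 2: Main symbols.**

| Symbol | Description |
|---|---|
| $d$, $m$ | Dimension of the belief space; number of reward streams |
| $T$, $\gamma$, $H$ | Horizon; discount factor; $\sum_{t<T}\gamma^t$ |
| $B$, $b^0$ | Belief space; initial belief |
| $G$, $\theta$ | Grid; weighting |
| $\mathcal A$ | Reward vectors achievable in the POMDP |
| $\mathcal B(G,\theta)$ | Reward vectors achievable in the approximating MDP |
| $\mathcal C(G)$ | Intersection of $\mathcal B(G,\theta)$ over all weightings |
| $I_Gf$ | Smallest linear interpolation of $f$ on $G$ |
| $h_Z$ | Support function of $Z$ |
| $\operatorname{err}$, $\operatorname{err}^+$ | Hausdorff error; error over the scalarizations of Section 6.2 |

## Appendix B. Proofs

### B.1. The Tighter Bound

We first record standard facts. The sets $\mathcal A$ and $\mathcal B(G,\theta)$ are convex, because a lottery over policies is equivalent to a random policy. They are compact, because the reward vector is continuous on the set of policies, which is compact in the product topology. See also Proposition 3 of Mohammadi et al. (n.d.).

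Let $V_t^\omega$ and $U_t^{\omega,\theta}$ be the optimal value functions for the reward $\omega\cdot r$ in the POMDP and in the approximating MDP. They satisfy Eq. 1 with the interpolated term replaced by $V^\omega_{t+1}(\tau_t(g,a,o))$ and by $\sum_{g'}\theta_{tgao}(g')U^{\omega,\theta}_{t+1}(g')$, respectively. We have

$$h_{\mathcal A}(\omega)=V_0^\omega(b^0),\qquad h_{\mathcal B(G,\theta)}(\omega)=U_0^{\omega,\theta}(b^0).$$

The function $V_t^\omega$ is a supremum of affine functions of the belief, one for each policy, so it is convex. If $|\omega|=1$, these affine functions take values in $[-H,H]$ at the vertices of $B$. Hence $V_t^\omega$ is then $2H\sqrt d$-Lipschitz.

A policy in the approximating MDP may also be allowed to see the observations $o$. The law of the next grid point, given this larger history and the action, is still the transition law of the MDP. Its scalarized value is therefore at most $U_0^{\omega,\theta}(b^0)$ for every $\omega$, so its reward vector still lies in $\mathcal B(G,\theta)$.

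**Proof of Proposition 1:** By Jensen's inequality, $V^\omega_{t+1}\le I_GV^\omega_{t+1}$. By definition, $I_Gf(b)$ is at most the average of $f$ under any distribution on $G$ with mean $b$. The three dynamic programming operators are monotone, so

$$V_t^\omega\le W_t^\omega\le U_t^{\omega,\theta}\quad\text{on }G.$$

This follows by backward induction if $T<\infty$, and by iterating the contractions if $T=\infty$.

For a given $\omega$, choose each $\theta_{tgao}$ to attain the minimum defining $I_GW^\omega_{t+1}(\tau_t(g,a,o))$. Then $W^\omega$ solves the equation for $U^{\omega,\theta}$. Consequently,

$$h_{\mathcal A}(\omega)\le W_0^\omega(b^0)=\min_\theta h_{\mathcal B(G,\theta)}(\omega).$$

Each $\mathcal B(G,\theta)$ is the intersection of its supporting half-spaces. The formula for $\mathcal C(G)$ and both inclusions follow. ∎

### B.2. Upper Bounds

**Proof of Lemma 1:** We prove part (a) in three steps and then deduce part (b).

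*Step 1: Reduction to faces and bounded slopes.* Let $f$ be one of the functions. By linear programming duality,

$$I_Gf(b)=\max_{p\in\mathbb R^d}\Big\{p\cdot b+\min_{g\in G}\big(f(g)-p\cdot g\big)\Big\}.$$

It therefore suffices that, for every $p$, the grid contains a point at which $f(x)-p\cdot x$ is within $\eta$ of its minimum over $B$.

Let $x^*$ be a minimizer, and let $F$ be the face of $B$ containing $x^*$ in its relative interior. If $F$ is a vertex, it already belongs to the grid. Otherwise, let $p'$ be the orthogonal projection of $p$ onto the direction space of $F$. For small $h>0$, minimality and the Lipschitz property give

$$h|p'|^2\le f(x^*+hp')-f(x^*)\le h|p'|.$$

Thus $|p'|\le1$. On $F$, the linear functions given by $p$ and $p'$ differ by a constant.

We may therefore fix a face $F$ of dimension $e\ge1$ and identify it isometrically with a simplex in $\mathbb R^e$. For $|p|\le1$, define

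$$\phi_p(x)=f(x)-p\cdot x-\min_{y\in F}\big(f(y)-p\cdot y\big),\qquad x\in F.$$

We must find $C\sqrt K\eta^{-e/2}$ points that meet every set $\{\phi_p\le\eta\}$, for each of the $K$ functions.

*Step 2: A finite family of test sets.* Fix $f$ and put $\delta=\eta/4$. Choose $x_p$ with $\phi_p(x_p)=0$, and define

$$S_p=\{x\in F:\phi_p(x)\le\delta\},\qquad M_p=\{u\in\mathbb R^e:|u\cdot(x-y)|\le\delta/2\ \text{for all }x,y\in S_p\}.$$

The diameter of $F$ is at most $\sqrt2$, so $\phi_p\le3$. By convexity, $S_p\supset x_p+(\delta/3)(F-x_p)$. Hence every $u\in M_p$ satisfies $|u\cdot(x-y)|\le3/2$ for all $x,y\in F$, which gives $|u|\le C$. Also, $M_p$ contains the ball of radius $\delta/3$ about the origin.

It follows that there is a finite, maximal set $Q$ of slopes in the unit ball for which the sets $q+M_q$ are pairwise disjoint. These sets lie in a ball of radius $C$, so

$$\sum_{q\in Q}\operatorname{vol}(M_q)\le C.\tag{3}$$

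We claim that every set $\{\phi_p\le\eta\}$ contains some $S_q$ with $q\in Q$. First note that

$$|u\cdot(x-x_p)|\le\tfrac12\max\{\delta,\phi_p(x)\}\qquad(u\in M_p,\ x\in F).\tag{4}$$

This is immediate if $x\in S_p$. Otherwise it follows because $x_p+(\delta/\phi_p(x))(x-x_p)\in S_p$.

By maximality, $p+u=q+u'$ for some $q\in Q$, $u\in M_p$, and $u'\in M_q$. For $x\in S_q$, we have

$$\begin{aligned}\phi_p(x)&=\phi_q(x)-u'\cdot(x-x_q)+\big[u'\cdot(x_p-x_q)-\phi_q(x_p)\big]+u\cdot(x-x_p)\\&\le\delta+\tfrac\delta2+\tfrac\delta2+\tfrac12\max\{\delta,\phi_p(x)\},\end{aligned}$$

where we used Eq. 4 for both $p$ and $q$. Hence $\phi_p(x)\le4\delta=\eta$, which proves the claim.

John's (1948) theorem states that a convex body in $\mathbb R^e$ lies between $y+E$ and $y+eE$, for some point $y$ and some ellipsoid $E$ centered at the origin. Applied to $S_q$, it gives $S_q-S_q\subset2eE$. Thus $M_q\supset\frac{\delta}{4e}E^*$, where $E^*$ is the polar ellipsoid. The product $\operatorname{vol}(E)\operatorname{vol}(E^*)$ depends only on $e$, so $\operatorname{vol}(S_q)\operatorname{vol}(M_q)\ge\kappa\eta^e$. By Eq. 3,

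$$\sum_{q\in Q}\frac{\operatorname{vol}(F)}{\operatorname{vol}(S_q)}\le C\eta^{-e}.\tag{5}$$

*Step 3: Sampling.* Draw $N=\lceil\sqrt K\eta^{-e/2}\rceil$ independent, uniform points in $F$. A set of relative volume $v$ is missed with probability $(1-v)^N\le1/(Nv)$. By Eq. 5, the expected number of missed test sets, over all $K$ functions, is at most

$$CK\eta^{-e}/N\le C\sqrt K\eta^{-e/2}.$$

Fix a sample that misses no more than this number, and add one point from each missed set. Taking the union over all faces, together with the vertices and $b^0$, proves part (a).

For part (b), apply part (a) to the single function $\bar f=K^{-1}\sum_jf_j$ with tolerance $\eta/K$. Let $\theta^b$ attain $I_G\bar f(b)$. The $K$ numbers $\sum_g\theta^b(g)f_j(g)-f_j(b)$ are non-negative by Jensen's inequality, and their average is at most $\eta/K$. Each is therefore at most $\eta$. ∎

Before proving Proposition 2, we show how interpolation errors accumulate.

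**LEMMA 3.** *Fix $\omega$ and $\xi\ge0$. Suppose that, for every $(t,g,a,o)$ of positive probability,*

$$\sum_{g'}\theta_{tgao}(g')V^\omega_{t+1}(g')\le V^\omega_{t+1}\big(\tau_t(g,a,o)\big)+\xi.$$

*Then $h_{\mathcal B(G,\theta)}(\omega)\le h_{\mathcal A}(\omega)+H\xi$.*

*Proof.* Let $\Delta_t=\max_{g\in G}\big(U_t^{\omega,\theta}(g)-V_t^\omega(g)\big)\ge0$. Subtracting the optimality equations gives $\Delta_t\le\gamma(\Delta_{t+1}+\xi)$. If $T<\infty$, then $\Delta_T=0$. If $T=\infty$, then $\Delta_t$ does not depend on $t$. In both cases, $\Delta_0\le H\xi$. ∎

**Proof of Proposition 2:** We use the following theorem of Dudley (1974). If a convex body in $\mathbb R^m$ lies in a ball of radius $R$ and $0<\xi\le R$, then some intersection of at most $C_m(R/\xi)^{(m-1)/2}$ half-spaces contains the body and lies within distance $\xi$ of it. Here $C_m$ depends only on $m$.

Apply this theorem to the closed $\varepsilon/2$-neighborhood of $\mathcal A$, with $R=H+1$ and $\xi=\varepsilon/2$. We obtain unit normals $\omega_1,\dots,\omega_J$, with $J\le C\varepsilon^{-(m-1)/2}$. The offset of the $j$th half-space is at least $h_{\mathcal A}(\omega_j)+\varepsilon/2$. Hence

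$$\omega_j\cdot z\le h_{\mathcal A}(\omega_j)+\varepsilon/2\ \text{ for all }j\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal A)\le\varepsilon.\tag{6}$$

Consider the convex, 1-Lipschitz functions $V_t^{\omega_j}/(2H\sqrt d)$ for $1\le t<T$ and $j\le J$. There are at most $J(T-1)$ of them if $T<\infty$, and at most $J$ if $T=\infty$. Their number is thus $K\le C\varepsilon^{-(m-1)/2}$. Put $\eta=\varepsilon/(4H^2\sqrt d)$.

- Lemma 1(b) gives a grid of size $C(K/\eta)^{d/2}\le C\varepsilon^{-d(m+1)/4}$ and one interpolation rule. This rule satisfies the hypothesis of Lemma 3, with $\xi=\varepsilon/(2H)$, for every $\omega_j$. By Eq. 6, $\operatorname{err}(\mathcal B(G,\theta))\le\varepsilon$.
- Lemma 1(a) gives a grid of size $C\sqrt K\eta^{-d/2}\le C\varepsilon^{-(2d+m-1)/4}$. For each $j$, some weighting $\theta^{(j)}$ on this grid satisfies the same hypothesis for $\omega_j$. Since $\mathcal C(G)\subset\mathcal B(G,\theta^{(j)})$ for all $j$, Eq. 6 gives $\operatorname{err}(\mathcal C(G))\le\varepsilon$.
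- A regular grid with $C\eta^{-d}$ points and Freudenthal interpolation represents each belief by grid points within distance $\eta$ (Lovejoy 1991). The same hypothesis then holds for every unit vector $\omega$. This gives the standard bound $C\varepsilon^{-d}$ for $\mathcal B$, and hence for $\mathcal C$.

Choosing the smaller grid in each case completes the proof. ∎

### B.3. Lower Bounds

**Proof of Lemma 2:** We interleave the binary digits of $j=(j_1,\dots,j_w)$. For $0\le p<w\log_2n$, write $p=wh+l-1$ with $1\le l\le w$, and let $\beta_p(j)$ be the digit of $j_l$ with weight $2^h$. Define recursively

$$a_p=2^{(1+p/w)/2},\qquad y_p=a_p+\sum_{p'<p,\ p'\equiv p\ (\mathrm{mod}\ k)}y_{p'}.$$

Index the coordinates of $\Lambda(j)$ by the residue classes modulo $k$. Each coordinate is the sum of $\beta_p(j)y_p$ over the indices $p$ in its class.

Let $p$ be the highest index at which the digits of $i$ and $j$ differ. Then $\|i-j\|_\infty<2^{1+\lfloor p/w\rfloor}\le a_p^2$. In the coordinate containing $p$, the lower digits can cancel at most $y_p-a_p$. The two images therefore differ there by at least $a_p$, which proves Eq. 2.

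Let $Y_p$ be the sum of $y_{p'}$ over $p'\le p$ in the class of $p$, with $Y_p=0$ for $p<0$. Then $Y_p=a_p+2Y_{p-k}$, so

$$Y_p=a_p\sum_{h=0}^{\lfloor p/k\rfloor}2^{h(1-k/(2w))}.$$

We have $a_p\le\sqrt{2n}$. The sum is $O(n^{w/k-1/2})$ if $k<2w$, $O(\log_2n)$ if $k=2w$, and $O(1)$ if $k>2w$. This gives the stated range. ∎

**Proof of Proposition 3:** Define

$$R=\lceil\sqrt n\,L\rceil,\qquad\rho=\frac1{4dR},\qquad X=\rho\{0,\dots,R\}^d\subset B,\qquad\delta=n\rho^2.$$

Since $n\le R\le2\sqrt nL$, we have

$$n\rho\le1,\qquad\sqrt\delta\,L\le1,\qquad\delta\ge(8dL)^{-2}.\tag{7}$$

*Step 1: Functions with moving kinks.* For $0\le i<n$ and $y\in[0,1]$, let

$$\psi_i(y)=\frac in\,y+\sum_{h\ge0}\big(y-\rho(i+nh)\big)_+ .$$

This function is convex and piecewise affine, vanishes at zero, and has slopes in $[0,3/(n\rho)]$.

For $i\le n-2$, the quantity $\psi_i(y)-\psi_{i+1}(y)+y/n$ is the length of

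$$[0,y]\cap\bigcup_{h\ge0}\big[\rho(i+nh),\,\rho(i+1+nh)\big].$$

If $y\in[hn\rho,(h+1)n\rho]$, both this length and $y/n$ lie in $[h\rho,(h+1)\rho]$. Hence $|\psi_i-\psi_{i'}|\le\rho|i-i'|$ for all $i,i'$.

Divide the $d$ belief coordinates into $D=d/w$ consecutive blocks of size $w$. An *index* is a pair $\alpha=(c,j)$, with $c\in\{1,\dots,D\}$ and $j\in\{0,\dots,n-1\}^w$. With $\mathbf 1=(1,\dots,1)\in\mathbb R^k$, define

$$f_\alpha(b)=\frac{n\rho}{3d}\sum_{l=1}^w\psi_{j_l}\big(b_{(c-1)w+l}\big),\qquad\lambda_\alpha=3c\mathbf 1+\sqrt\delta\,\Lambda(j)\in[3c,3c+1]^k.$$

The partial slopes of $f_\alpha$ lie in $[0,1/d]$, so $0\le f_\alpha\le1$ on $B$. Moreover, $f_\alpha$ is the maximum of finitely many affine functions, each bounded by one in absolute value on $B$. We call these its *pieces*.

For all indices $\alpha,\beta$, we have

$$\max_{b\in B}|f_\alpha(b)-f_\beta(b)|\le|\lambda_\alpha-\lambda_\beta|^2.\tag{8}$$

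Indeed, if $\alpha=(c,i)$ and $\beta=(c,j)$, the left side is at most $\delta\|i-j\|_\infty$, and Eq. 2 applies. If the blocks differ, then $k\ge1$ and the right side is at least four.

For $x\in X$ and a block $c$, let $\alpha(x,c)=(c,j)$, where $j_l$ is the residue of $x_{(c-1)w+l}/\rho$ modulo $n$. The definition of $f_{\alpha(x,c)}$ contains the term $\frac{n\rho}{3d}(b_i-x_i)_+$ for every coordinate $i$ in block $c$. Its other terms are convex. For a random belief $g$ with mean $x$, put

$$\operatorname{gap}_c=\mathbb Ef_{\alpha(x,c)}(g)-f_{\alpha(x,c)}(x).$$

Since $\mathbb E(g_i-x_i)_+=\frac12\mathbb E|g_i-x_i|$, Jensen's inequality gives

$$\sum_{c=1}^D\operatorname{gap}_c\ge\frac{n\rho}{6d}\,\mathbb E\|g-x\|_1.\tag{9}$$

*Step 2: The model.* Let $\mathbf u=(0,\dots,0,1)\in\mathbb R^m$ and $\omega_\alpha=(\lambda_\alpha,1)$. For $\lambda'\in\mathbb R^k$, let $q(\lambda')=(2\lambda',-|\lambda'|^2)\in\mathbb R^m$. Then

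$$\omega_\alpha\cdot q(\lambda')=|\lambda_\alpha|^2-|\lambda_\alpha-\lambda'|^2.\tag{10}$$

Define

$$y_{x,c}=q(\lambda_{\alpha(x,c)})-f_{\alpha(x,c)}(x)\,\mathbf u.$$

The entries of these vectors are bounded in absolute value by a constant $M_0>0$ that depends only on $d$ and $m$. Let $\Sigma$ be the set of tuples $\sigma=(\sigma_1,\dots,\sigma_D)$ with each $\sigma_c\in\{-M_0,M_0\}^m$. Every point of a cube is a mixture of its vertices. For each $x\in X$, we can therefore choose a distribution $\mu_x$ on $\Sigma$ with

$$\sum_\sigma\mu_x(\sigma)\,\sigma_c=y_{x,c}\quad\text{for every }c.\tag{11}$$

This lottery will let the decision maker choose the block $c$ *after* the posterior $x$ has been interpolated.

We group beliefs and actions into classes: *start*, *main*, *rest*, and one class for each $\sigma\in\Sigma$. The main class has label $p_{\rm main}=0$, and its beliefs are the points of $X$. The other classes $\nu$ have distinct, equally spaced labels $p_\nu$ running from $3/4$ to $1$. Each has the single belief $b^\nu=(p_\nu,0,\dots,0)$. The initial belief is $b^{\rm start}$. Table 3 lists the actions and their base rewards.

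**Table 3: Actions of the hard model.**

| Class | Actions | Base reward at belief $b$ |
|---|---|---|
| start | $x\in X$ | $0$ |
| main | $(\beta,\ell)$, with $\ell$ a piece of $f_\beta$ | $q(\lambda_\beta)+\ell(b)\mathbf u$ |
| $\sigma$ | $(\sigma,c)$, with $1\le c\le D$ | $M_1q(3c\mathbf 1)+\sigma_c$ |
| rest | one action | $0$ |

The rewards are affine in $b$, so they arise from rewards on the hidden states. The transitions do not depend on the current state:

- After a start action $x$, with probability $1/2$ the observation is *main* and the state is drawn from $x$. With probability $\mu_x(\sigma)/2$, the observation is $\sigma$ and the state is drawn from $b^\sigma$.
- After any other action, the observation is *rest* and the state is drawn from $b^{\rm rest}$.

Thus the last observation names the class of the current belief. All actions are available at all times. We call a policy *compliant* if it always chooses an action from the class of the current belief.

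For $\alpha=(c,j)$, we have $|\lambda_\alpha-3c\mathbf 1|^2\le k$, while $|\lambda_\alpha-3c'\mathbf 1|^2\ge4k$ for $c'\ne c$. By Eq. 10, we can choose the constant $M_1$ so large that $(\sigma,c)$ is a best action in class $\sigma$ for $\omega_\alpha$, for all $\sigma$, $c$, and $j$. If $k=0$, then $D=1$ and any $M_1$ works.

*Step 3: The best compliant policies.* Fix $\alpha=(c,j)$. By Eq. 8 and Eq. 10, the best scalarized base reward among the main actions at $x\in X$ is

$$\max_\beta\big\{|\lambda_\alpha|^2-|\lambda_\alpha-\lambda_\beta|^2+f_\beta(x)\big\}=|\lambda_\alpha|^2+f_\alpha(x),$$

and it is attained at $\beta=\alpha$. Using Eq. 11, the best compliant policy that starts with action $x$ has scalarized base value

$$\frac\gamma2\Big\{2|\lambda_\alpha|^2+M_1\,\omega_\alpha\cdot q(3c\mathbf 1)+\big[f_\alpha(x)-f_{\alpha(x,c)}(x)-|\lambda_\alpha-\lambda_{\alpha(x,c)}|^2\big]\Big\}.$$

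Only the square bracket depends on $x$. It is non-positive by Eq. 8, and it vanishes if $\alpha=\alpha(x,c)$.

Let $\pi_{x,c}$ be the following compliant policy. It starts with $x$. After observation *main*, it plays $(\alpha(x,c),\ell)$, where $\ell(x)=f_{\alpha(x,c)}(x)$. After observation $\sigma$, it plays $(\sigma,c)$. We have shown that $\pi_{x,c}$ is a best compliant policy for $\omega_{\alpha(x,c)}$.

*Step 4: Enforcing compliance.* For each class $\nu$, define the affine function

$$\Gamma_\nu(b)=(b_1-p_{\rm rest})^2-(b_1-p_\nu)^2.$$

For a belief $b$ of class $\nu$, put $\Gamma(b)=\Gamma_\nu(b)$. Main beliefs have $b_1\le1/4$, and each other belief has $b_1$ equal to its label. Hence there is a constant $\kappa_0>0$ such that $\Gamma(b)\ge\Gamma_{\nu'}(b)+\kappa_0$ for every class $\nu'\ne\nu$. Since $\Gamma_{\rm rest}\equiv0$, we also have $\Gamma\ge0$.

Let $\bar\Gamma(a)$ be the expected value of $\Gamma$ at the belief that follows action $a$. It does not depend on the current state. To the base reward of each action $a$ in class $\nu$, we add

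$$M_2\big(\Gamma_\nu(b)-\gamma\bar\Gamma(a)\big)\mathbf u.$$

Let $b^t$ be the belief in period $t$, and let $\nu_t$ be the class of the chosen action. By telescoping, the expected total addition under any policy is

$$M_2\Big\{\Gamma(b^0)-\gamma^T\,\mathbb E\Gamma(b^T)-\mathbb E\sum_{t<T}\gamma^t\big[\Gamma(b^t)-\Gamma_{\nu_t}(b^t)\big]\Big\}\mathbf u,$$

where the middle term is absent if $T=\infty$. A compliant policy is at $b^{\rm rest}$ from period two onward. Since $T\ge2$, it receives exactly $M_2\Gamma(b^0)\mathbf u$.

For an arbitrary policy, let $\zeta$ be the first period of non-compliance, and put $\bar p=\mathbb E[\gamma^\zeta\mathbb 1_{\zeta<T}]$. Its scalarized addition is at most $M_2(\Gamma(b^0)-\kappa_0\bar p)$. Let the constant $C_2$ bound the absolute value of all base rewards scalarized by any $\omega_\alpha$. Switching to compliant actions from period $\zeta$ onward changes the scalarized base value by at most $2HC_2\bar p$.

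Set $M_2=2HC_2/\kappa_0$. The switch then never lowers the total scalarized value. Therefore $\pi_{x,c}$ is optimal among all policies for $\omega_{\alpha(x,c)}$. Its total reward vector $z_{x,c}\in\mathcal A$ satisfies

$$\omega_{\alpha(x,c)}\cdot z_{x,c}=h_{\mathcal A}(\omega_{\alpha(x,c)}).\tag{12}$$

*Step 5: The error of a small grid.* Let $G$ have at most $(\sqrt nL)^d$ points, which is fewer than $(R+1)^d$. The open cubes of side $\rho$ centered at the points of $X$ are disjoint. Hence some $x\in X$ satisfies $\|g-x\|_\infty\ge\rho/2$ for all $g\in G$. This point depends only on $G$.

Fix a weighting $\theta$. Let $g$ be the random grid point reached from $b^0$ in period zero, after action $x$ and observation *main*. Its mean is $x$. By Eq. 9, some block $c$ has

$$\operatorname{gap}_c\ge\frac1D\cdot\frac{n\rho}{6d}\cdot\frac\rho2\ge\frac{\delta}{12d^2}.$$

In the approximating MDP, respond to the observations as $\pi_{x,c}$ does, with one change: after observation *main*, choose a piece $\ell$ with $\ell(g)=f_{\alpha(x,c)}(g)$. Such policies are allowed by Section B.1. The observation probabilities do not depend on the belief, all rewards are affine, and interpolation preserves means. The choice of $\ell$ does not affect the addition in Step 4. The resulting reward vector is therefore

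$$z_{x,c}+\frac\gamma2\operatorname{gap}_c\,\mathbf u\in\mathcal B(G,\theta).$$

Since $z_{x,c}\in\mathcal A\subset\mathcal B(G,\theta)$, convexity gives

$$z_{x,c}+\frac{\gamma\delta}{24d^2}\,\mathbf u\in\mathcal B(G,\theta).\tag{13}$$

By Eq. 7 and Eq. 12, $\operatorname{err}^+(\mathcal B(G,\theta))\ge\gamma\delta/(24d^2)\ge\kappa L^{-2}$. This is part (a).

If $w=d$, there is only one block. The point in Eq. 13 is then the same for every weighting, so it lies in $\mathcal C(G)$. This is part (b).

Finally, all rewards are bounded by a constant that depends only on $d,m,T,\gamma$. Dividing them by this constant gives a model as in Section 4 and changes only $\kappa$. ∎

### B.4. Grid Size Results

**Proof of Theorem 1:** Proposition 2 gives all the upper bounds. We prove the lower bounds with $\operatorname{err}^+$ in place of $\operatorname{err}$. This suffices, because $\operatorname{err}^+\le C\operatorname{err}$. Let $\kappa$ be the constant in Proposition 3.

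If $m=1$, take $n=1$, $w=d$, and $L=\sqrt{\kappa/(2\varepsilon)}$. By Proposition 3, both bounds need more than $L^d\asymp\varepsilon^{-d/2}$ points.

If $m\ge2$, put $k=m-1$. Take $w=1$ for $\mathcal B$ and $w=d$ for $\mathcal C$. Use the map of Lemma 2 with $L=C_1L_0(n)\ge\sqrt n$, and let $n$ be the largest power of two with $\kappa L^{-2}>\varepsilon$. Doubling $n$ changes $L$ by a bounded factor, so $L\asymp\varepsilon^{-1/2}$. By Proposition 3, more than $(\sqrt nL)^d$ points are needed. The definition of $L_0$ gives

$$\sqrt n\,L\asymp\begin{cases}\varepsilon^{-1/2-k/(4w)},&k<2w,\\ \big(\varepsilon\log(1/\varepsilon)\big)^{-1},&k=2w,\\ \varepsilon^{-1},&k>2w.\end{cases}$$

For $w=1$, the three cases are $m=2$, $m=3$, and $m\ge4$. The exponent of the grid size in the first case is $3d/4$.

For $w=d$, the three cases are $m\le2d$, $m=2d+1$, and $m\ge2d+2$. The exponent in the first case is $(2d+m-1)/4$. These are the stated lower bounds. ∎

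**Proof of Corollary 1:** In part (a), the right inequality follows from $\mathcal A\subset Z$. For the left inequality, take any $z\in Z\cap\chi$ and choose $z'\in\mathcal A$ with $|z-z'|\le\varepsilon$. Then $z'\in\chi_\varepsilon$ and $\varphi(z')\le\varphi(z)+L_\varphi\varepsilon$. Taking the infimum over $z$ proves the claim.

In part (b), the optimal NMB over a set $Z$ at WTP $\lambda$ is $h_Z(\lambda,1)$. The largest NMB error on $[0,3d+1]$ is therefore $\operatorname{err}^+(Z)$. The upper bounds follow from Proposition 2 and $\operatorname{err}^+\le C\operatorname{err}$. The lower bounds were established for $\operatorname{err}^+$ in the proof of Theorem 1. ∎
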